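# Nine Correlation Features Are Needed for Efficient Matrix Fisher–Gaussian Estimation of Gyro Bias over Repeated Sessions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix Fisher–Gaussian (MFG) distribution couples each linear variable to three functions, or features, of the attitude, instead of to all nine entries of the rotation matrix. This paper studies how far the resulting moment-matching filter can be improved by choosing other features. We consider a constant gyro bias, with zero gyro reading and no white gyro noise, estimated over repeated sessions that each start from a uniformly distributed attitude. The features may be polynomials of any fixed degree, selected from the matrix Fisher parameter by a frame-independent rule that is continuous almost everywhere.

In the limit of a concentrated bias prior, nine features attain the Bayesian Cramér–Rao bound. Every rule with $k\le 8$ features misses it by an unbounded factor on sessions with weak measurements and one long outage. For identical sensors of concentration $\kappa$, the factor can be made at least of order $\kappa^{-(9-k)/9}$. For sensors of rapidly increasing accuracy, each intermediate update retains at most the fraction $k/9$ of the information, and the body-frame MFG attains this bound for $k=3$. Finally, for each of the two MFG filters, we construct a session of five direction measurements on which the filter is almost surely inconsistent, for every sufficiently small true bias and every initialization.

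## I. Introduction

An attitude filter learns a gyro bias through the correlation between the bias and the attitude. When the attitude uncertainty is small, this correlation is described by a covariance block, as in the multiplicative extended Kalman filter [2]. When it is large, the attitude can be modeled by the matrix Fisher distribution [3]. One must then decide which functions of the attitude the bias may be correlated with.

Markley [4] used nine correlation parameters for each linear variable. Wang and Lee [1] regarded this as a potential over-parameterization. Their matrix Fisher–Gaussian (MFG) distribution keeps three, associated with the tangent space at the mean attitude. Their filter refits the distribution after every propagation step and every measurement, and it performs well in simulations with large uncertainties.

Refitting is not exact, because a measurement moves the tangent space. This lack of conjugacy is noted in [1], and it motivates the conjugate class on $SE_n(3)$ in [6]. Almost global stability has been proved for a matrix Fisher filter without bias and with noise-free measurements [5]. We know of no earlier result on whether the MFG bias estimate is consistent, how much information refitting destroys, or whether other features would avoid the loss.

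In this paper, these questions are studied for a constant bias, with zero gyro reading and no white gyro noise. The data come in repeated sessions, each of which begins with a completely unknown attitude. We allow any frame-independent rule that selects $k$ polynomial features from the current matrix Fisher parameter and is continuous almost everywhere. The filter uses the correct model and exact moments. The first three results concern the limit of a concentrated bias prior and many sessions.

1. The nine entries of the rotation matrix give the optimal limiting error (Theorem 2).
2. For every rule with $k\le8$, the ratio to the optimal error is unbounded. With identical weak sensors of concentration $\kappa$ and one long outage, it reaches at least order $\kappa^{-(9-k)/9}$ (Theorem 3).
3. If the outage is followed by $M$ intermediate updates of rapidly increasing accuracy, the efficiency is asymptotically at most $(k/9)^M$. The body-frame MFG attains $3^{-M}$, so no other three features improve on it there (Theorem 4).
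4. For both MFG filters, there are sessions on which a small true bias repels the estimate. The reported mean and covariance then converge to the true bias and zero with probability zero (Theorems 5 and 6).

Our analysis compares the direction in which the filter moves with the true score. This viewpoint goes back to Ljung's study of the extended Kalman filter as a parameter estimator [7]; see also Opper [8] on moment matching for a static parameter. The lower bounds use the symmetry of $\mathrm{SO}(3)$ and an inequality of Dembo, Kagan and Shepp [9]. Theorem 6 is a nonconvergence result of the kind studied by Pemantle [10], and we prove it directly.

Section II defines the filters, and Section III derives their limiting error. The lower bounds are proved in Section IV and the counterexamples in Section V. Section VI concludes.

## II. Matrix Fisher–Gaussian Filters with $k$ Features

### A. Notation and Standard Facts

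Let $\langle A,B\rangle=\mathrm{tr}(A^TB)$ and $\hat xy=x\times y$. The Euclidean or Frobenius norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and the root mean square of a random variable is $\|\cdot\|_2$.

The matrix Fisher distribution $\mathcal M(F)$ has density $p_F(R)=e^{\langle F,R\rangle}/c(F)$ with respect to the uniform distribution $dR$. Its expectation and covariance are denoted by $\mathrm E_F$ and $\mathrm{Cov}_F$, and $\bar R(F)=\mathrm E_FR$. The map $\bar R$ is a diffeomorphism onto the interior of the convex hull of $\mathrm{SO}(3)$ [11]. Its first two derivatives are bounded, being cumulants of a bounded variable. Moreover,
$$\int R\,dR=0,\qquad \int\langle A,R\rangle R\,dR=\frac A3. \tag{1}$$
By Jensen's inequality $c(F)\ge1$, so $p_F\le e^{\sqrt3|F|}$.

The maps $\phi(R)\mapsto\phi(A^TRB^T)$ with $A,B\in\mathrm{SO}(3)$ are called translations. By the Peter–Weyl theorem [12], they decompose $L^2(\mathrm{SO}(3))$ into inequivalent irreducible subspaces of dimensions $1,9,25,\dots$. The first consists of the constants, and the second is the space $\mathcal L$ of linear functions. A self-adjoint operator that commutes with translations is a scalar on each summand.

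Define vectors $g_F$ and $\nabla\phi$ by
$$g_F(R)_i=\langle F\hat e_i,R\rangle,\qquad \nabla\phi(R)_i=\tfrac{d}{dt}\phi(Re^{t\hat e_i})\big|_{t=0}.$$
Since $g_F=-\nabla\log p_F$, integration by parts gives
$$\mathrm E_F\nabla\phi=\mathrm E_F[g_F\phi],\qquad \mathrm E_Fg_F=0. \tag{2}$$

### B. Correlation Features

Let $\mathcal H$ be the space of polynomials of degree at most $q$ in the entries of $R\in\mathrm{SO}(3)$, where $q\ge1$ is arbitrary.

**Definition 1.** A *rule with $k$ features*, $k\ge1$, assigns measurably to each $F$ a subspace $\mathcal V(F)\subset\mathcal H$ that contains the constants and has dimension at most $k+1$. It must be independent of the reference frames:
$$\mathcal V(AFB)=\{R\mapsto\phi(A^TRB^T):\phi\in\mathcal V(F)\},\qquad A,B\in\mathrm{SO}(3).$$
We write $\Pi_F$ for the orthogonal projection in $L^2(\mathcal M(F))$ onto the zero-mean functions in $\mathcal V(F)$. It acts entrywise on vectors and matrices.

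The associated distributions on $\mathrm{SO}(3)\times\mathbb R^3$ are
$$R\sim\mathcal M(F),\qquad x\,|\,R\sim\mathcal N(\mu+w(R),\Sigma_c),\qquad \Pi_Fw=w. \tag{3}$$
Throughout, $\Sigma=\Sigma_c+\mathrm{Cov}_Fw$ denotes the covariance of $x$.

A given law is fitted to (3) by the marginal-conditional estimator of [1]. First, $F$ is chosen to match the mean of $R$. Then $\mu+w$ is the least squares regression of $x$ on $\mathcal V(F)$, and $\Sigma_c$ is the residual covariance.

Apart from the constants, the two MFG rules are
$$\text{MFGI: }\{\langle\hat\xi F,R\rangle:\xi\in\mathbb R^3\},\qquad \text{MFGB: }\{\langle F\hat\xi,R\rangle:\xi\in\mathbb R^3\}.$$
MFGI is the rule of the preprint [1], whose feature vector equals $U^T(RF^T-FR^T)^\vee$ for $F=USV^T$. The body-frame variant MFGB and the two names come from later work of the same authors. Both rules are continuous wherever $\operatorname{rank}F\ge2$. The *full rule* uses the nine features $\mathcal L$ for every $F$.

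### C. Estimation over Repeated Sessions

With zero gyro reading, no white gyro noise and a constant bias $x$, the kinematics of [1] become
$$R(t+h)=R(t)e^{h\hat x}.$$
We use two kinds of sensor from [1].

- An attitude sensor returns $Z\sim\mathcal M(\kappa R)$ and contributes the matrix $\kappa Z$.
- A direction sensor with reference $a\in\mathbb S^2$ returns $z\in\mathbb S^2$ with density proportional to $e^{\kappa a^TRz}$ and contributes $\kappa az^T$.

**Definition 2.** A *session* consists of times $t_0<\dots<t_L$, with gaps $h_j=t_{j+1}-t_j$, and finitely many sensors at each time. The attitude $R(t_0)$ is uniform, and the readings are independent given the trajectory.

Let $Y_j$ be the sum of the contributions at $t_j$, and put $F_j=Y_0+\dots+Y_j$. The likelihood at $t_j$ is proportional to $e^{\langle Y_j,R(t_j)\rangle}$.

The same session is repeated, independently given $x$. The filter starts each session with $F=0$, $w=0$ and its current pair $(\mu_n,\Sigma_n)$, where $\Sigma_0\succ0$. It refits (3) after each measurement time and each propagation step, using exact moments. A gap may be divided into any fixed number of propagation steps. The final mean and covariance of $x$ are $(\mu_{n+1},\Sigma_{n+1})$. The fits are well defined because the attitude marginals have full support. The matrix $\Sigma_c$ stays positive definite because the features are bounded while $x$ is unbounded in every direction.

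A session is *regular* for a rule if, almost surely, the rule is continuous at $F_0,\dots,F_{L-1}$.

**Remark 1.** A session of attitude sensors is regular for both MFG rules, since $\det F_j$ is a nonzero analytic function of the readings. With nine attitude sensors at each time, it is regular for every rule that is continuous Lebesgue almost everywhere. Indeed, the tangent spaces of $\mathrm{SO}(3)$ span $\mathbb R^{3\times3}$. The analytic map $(Z_1,\dots,Z_9)\mapsto\sum Z_i$ is therefore a submersion at some point, hence almost everywhere, and the sum has a Lebesgue density.

## III. Limiting Error of the Bias Estimate

### A. The Score Used by the Filter

Let $\mathbb P_x$ be the law of one session at bias $x$, with expectation $\mathbb E_x$, and write $\mathbb E=\mathbb E_0$. Under $\mathbb P_0$ the attitude $R$ is constant, and its posterior at $t_j$ is $\mathcal M(F_j)$.

The likelihood of $x$ is proportional to $c\big(\sum_jY_je^{(t_L-t_j)\hat x}\big)$. Hence the true score at $x=0$ is
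$$s_*=\sum_{j=0}^{L-1}h_j\,\mathrm E_{F_L}g_{F_j}. \tag{4}$$
With $\Pi_j=\Pi_{F_j}$ and $v_{-1}=0$, define
$$v_j=\Pi_j(v_{j-1}+h_jg_{F_j}),\qquad d_j=\mathrm E_{F_{j+1}}v_j,\qquad s=\sum_{j=0}^{L-1}d_j. \tag{5}$$
Since $\mathrm E_{F_j}v_j=0$, the $d_j$ are martingale differences under $\mathbb P_0$.

Replacing every $Y_j$ by $Y_jB$, with $B\in\mathrm{SO}(3)$, preserves $\mathbb P_0$ and multiplies $s$ and $s_*$ by $B^T$. So there are scalars $J,K,J_*$ with
$$\mathbb E[ss_*^T]=JI,\qquad \mathbb E[ss^T]=KI,\qquad \mathbb E[s_*s_*^T]=J_*I.$$
Here $J_*$ is the Fisher information of a session, and $J^2\le KJ_*$. The next lemma shows that the filter uses $s$ in place of $s_*$.

**Lemma 1.** *Fix a rule and a regular session. Let the filter start from $(\mu,\Sigma)$, and put $\rho=|\mu|+|x|+\|\Sigma\|$. Its output has the form*
$$\mu'=\mu+\Sigma\tilde s,\qquad (\Sigma')^{-1}=\Sigma^{-1}+\tilde H,$$
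*where $\tilde s$ and $\tilde H$ are uniformly bounded for small $\rho$. As $\rho\to0$,*
$$\mathbb E_x\tilde s=J(x-\mu)+o(1)|x-\mu|+O(\|\Sigma\|),$$
$$\mathbb E_x[\tilde s\tilde s^T]=KI+o(1),\qquad \mathbb E_x\tilde H=KI+o(1).$$

*Proof.* See Appendix A. ∎

### B. Error after Many Sessions

**Theorem 1.** *Fix a rule and a regular session. Let $x\sim\mathcal N(0,\delta^2I)$, start the filter at $(0,\delta^2I)$, and let $N=\lfloor\tau/\delta^2\rfloor$. As $\delta\to0$, the error $(\mu_N-x)/\delta$ converges in law to $\mathcal N(0,m(\tau)I)$, where*
$$m'=-\frac{2Jm}{1+K\tau}+\frac K{(1+K\tau)^2},\qquad m(0)=1. \tag{6}$$
*For any estimator based on the same data, the lower limit of its mean square error divided by $3\delta^2$ is at least $m_*(\tau)=1/(1+J_*\tau)$.*

*Proof.* Put $e_n=(\mu_n-x)/\delta$ and $\Lambda_n=\delta^2\Sigma_n^{-1}$. The Markov chain $(x/\delta,e_n,\Lambda_n)$ has increments $(0,\ \delta\Lambda_n^{-1}\tilde s,\ \delta^2\tilde H)$. Consider compact subsets of $\{\Lambda\succ0\}$. By Lemma 1, the jumps tend uniformly to zero there, and their conditional means and covariances, divided by $\delta^2$, converge uniformly to the coefficients of
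$$de=-J\Lambda^{-1}e\,d\tau+\sqrt K\Lambda^{-1}dW,\qquad d\Lambda=KI\,d\tau .$$
These equations have a unique solution for all time, with $\Lambda=(1+K\tau)I$. Under these conditions the chain converges in law to that solution, by the diffusion approximation theorem [13, Ch. 7, Sec. 4] and localization. Since $e(0)\sim\mathcal N(0,I)$, the solution is Gaussian and its variance obeys (6).

By the van Trees inequality [14], the mean square error in $x_i$ is at least $(\delta^{-2}+N\bar{\mathcal I}_i)^{-1}$, where $\bar{\mathcal I}_i$ is the prior mean of the Fisher information of one session about $x_i$. That information is bounded and continuous in $x$, so $\bar{\mathcal I}_i\to J_*$. ∎

Equation (6) gives $m'\ge-2|J|m$. For $K>0$, completing the square also gives $m'\ge-(J^2/K)m^2$. Therefore
$$m(\tau)\ge e^{-2|J|\tau},\qquad\text{and}\qquad m(\tau)\ge\frac1{1+\theta J_*\tau}\quad\text{if }J^2\le\theta KJ_*. \tag{7}$$
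If $J=K$, then $m(\tau)=1/(1+K\tau)$. By Fatou's lemma, lower bounds on $m$ also bound the normalized mean square error of the filter.

**Theorem 2.** *For the full rule and every session, $s=s_*$. Consequently $m=m_*$.*

*Proof.* Let $\phi_j=\sum_{l\le j}h_lg_{F_l}$ and $\phi_{-1}=0$. On linear functions the projections only subtract means, so $v_j=\phi_j-\mathrm E_{F_j}\phi_j$. By (2),
$$d_j=\mathrm E_{F_{j+1}}\phi_j-\mathrm E_{F_j}\phi_{j-1}.$$
The sum telescopes to (4). ∎

### C. Sessions with a Long Outage

From now on $h_1=\dots=h_{L-1}=1$, and the first gap $h_0$ is a large integer.

We need an energy inequality. Let $\omega_j$ be a function determined by the data up to $t_j$, with $\mathrm E_{F_j}\omega_j=0$, and let $\omega_l=\Pi_l\omega_{l-1}$ for $l>j$. Conditioning on the data up to $t_{l+1}$ gives
$$\|\omega_l(R)\|_2^2\ge\|\mathrm E_{F_{l+1}}\omega_l\|_2^2+\|\omega_{l+1}(R)\|_2^2.$$
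The terms $\mathrm E_{F_{l+1}}\omega_l$ are martingale differences, so
$$\Big\|\sum_{l=j}^{L-1}\mathrm E_{F_{l+1}}\omega_l\Big\|_2\le\|\omega_j(R)\|_2. \tag{8}$$

Both $s$ and $s_*$ are linear in the gaps. By (8) and Jensen's inequality, the coefficient of $h_j$ in either has root mean square at most $\|g_{F_j}(R)\|_2$. Thus, uniformly over all rules,
$$h_0^{-2}(J,K,J_*)\to(J^0,K^0,J_*^0)\qquad\text{as }h_0\to\infty. \tag{9}$$
The limits are computed with the gaps $(1,0,\dots,0)$, that is, from
$$g=g_{Y_0},\qquad v_j=\Pi_j\cdots\Pi_0g,\qquad s=\sum_j\mathrm E_{F_{j+1}}v_j,\qquad s_*=\mathrm E_{F_L}g. \tag{10}$$
In other words, the outage creates the correlation $g$, and each later update projects what remains of it onto a new feature space.

## IV. Lower Bounds for Fewer than Nine Features

### A. Identical Sensors

**Theorem 3.** *Let $r$ attitude sensors of concentration $\kappa\in(0,1]$ be read at each of $t_0,\dots,t_L$, where $L\ge1$. Put $L_0=\min\{L,\lfloor\kappa^{-2}\rfloor\}$. There is a constant $C$, depending only on $r$, such that for all sufficiently large $h_0$ every rule with $k\le8$ features satisfies*
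$$\frac{|J|}{J_*}\le C L_0^{-\gamma},\qquad \gamma=\frac{9-k}{18}. \tag{11}$$
*If the session is regular for the rule, then at $\tau=L_0^\gamma/(CJ_*)$,*
$$m(\tau)\ge e^{-2},\qquad m_*(\tau)\le CL_0^{-\gamma}.$$

For $L\ge\kappa^{-2}$, the ratio $m/m_*$ is thus at least of order $\kappa^{-(9-k)/9}$. By Remark 1, a single sensor suffices for the MFG filters, for which this order is $\kappa^{-2/3}$. The choice $r=9$ covers every rule that is continuous almost everywhere. The constant does not depend on the degree of the features.

We work under $\mathbb P_0$ with (10). Below, $c$ and $C$ are positive constants that depend only on $r$. Define
$$W_j(R)=Y_0\widehat{v_j(R)},\qquad u_j=\mathbb E[W_j(R)\,|\,R,F_j].$$
The entries of $W_j$ are zero-mean features at $F_j$, and $W_{j+1}=\Pi_{j+1}W_j$.

**Lemma 2.** *For $0\le j\le\min\{L_0,L-1\}$, we have $\|u_j\|_2\le C\kappa^2(j+1)^{-\gamma}$.*

*Proof.* Since $|Y_0|\le C\kappa$ and $\|v_0(R)\|_2\le\|g(R)\|_2\le C\kappa$, the claim holds for $j=0$. We now bound one step, for $j+1\le\min\{L_0,L-1\}$.

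*Step 1: a recursion.* Given $F_j$, the data up to $t_j$ are independent of the pair formed by $R$ and the later data. Hence $u_j=\bar W_j(R)$, where $\bar W_j=\mathbb E[W_j|F_j]$ again consists of zero-mean features at $F_j$. Also,
$$\bar W_{j+1}=\Pi_{j+1}\mathbb E[W_j|F_{j+1}].$$
Applying the conditional independence at times $j+1$ and $j$,
$$\mathbb E[W_j|F_{j+1}](R)=\mathbb E[W_j(R)|R,F_{j+1}]=\mathbb E[u_j|R,F_{j+1}].$$
The projection $\Pi_{j+1}$ is a contraction for the law of $R$ given $F_{j+1}$. Therefore
$$\|u_{j+1}\|_2\le\big\|\mathbb E[u_j|R,F_{j+1}]\big\|_2. \tag{12}$$

*Step 2: loss from one more reading.* Condition on $R$, so that the $Y_l$ are independent and identically distributed. Every square integrable $f$ satisfies
$$\operatorname{Var}\mathbb E[f(F_j)|F_{j+1}]\le\frac{j+1}{j+2}\operatorname{Var}f(F_j).$$
This is the inequality of [9], and we recall a proof that covers matrix-valued sums. By exchangeability, $f(F_j)$ may be replaced on the left by the average of the $j+2$ variables $f(F_{j+1}-Y_l)$. In their Hoeffding decompositions, each nonempty index set occurs in at most $j+1$ of these variables. By Cauchy–Schwarz, the variance of their sum is at most $(j+1)(j+2)\operatorname{Var}f(F_j)$, which proves the inequality.

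With $\psi(R)=\mathbb E[u_j|R]$, inequality (12) now gives
$$\|u_{j+1}\|_2^2\le\frac{j+1}{j+2}\|u_j\|_2^2+\frac1{j+2}\|\psi\|_2^2. \tag{13}$$

*Step 3: the dimension count.* On $L^2(\mathrm{SO}(3))$ consider the quadratic form
$$Q(f)=\mathbb E\big[\mathrm E_{F_j}(\Pi_jf)^2\big]=\mathbb E\sum_l\Big(\int f\phi_lp_{F_j}\,dR\Big)^2,$$
where the $\phi_l$ are an orthonormal basis of the range of $\Pi_j$. Its trace is
$$\mathbb E\sum_l\int\phi_l^2p_{F_j}^2\,dR\le k\,\mathbb Ee^{\sqrt3|F_j|}.$$

Put $b=\kappa\sqrt{j+1}\le1$. Given $R$, each $Y_l$ has size at most $C\kappa$ and mean of size at most $C\kappa^2$. Hoeffding's inequality therefore gives $\mathbb Ee^{\sqrt3|F_j|/b}\le C$. By convexity, $\mathbb Ee^{\sqrt3|F_j|}\le1+Cb$.

The law of $F_j$ is invariant under left and right rotations, so $Q$ is translation invariant. It vanishes on the constants. Every nonzero eigenvalue thus has multiplicity at least nine, and is at most
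$$\theta_j=\frac k9+C\kappa\sqrt{j+1}.$$
Since $u_j$ consists of zero-mean features,
$$\|\psi\|_2^2=\mathbb E\langle u_j,\psi(R)\rangle=\mathbb E\langle u_j,(\Pi_j\psi)(R)\rangle\le\sqrt{\theta_j}\,\|u_j\|_2\|\psi\|_2.$$
Substituting into (13),
$$\|u_{j+1}\|_2^2\le\Big(1-\frac{2\gamma}{j+2}+\frac{C\kappa}{\sqrt{j+1}}\Big)\|u_j\|_2^2.$$
The lemma follows by multiplying these inequalities, because $\sum_{j<L_0}\kappa/\sqrt{j+1}\le2$. ∎

*Proof of Theorem 3.* Since $s$ is a function of the data,
$$3J^0=\mathbb E[s\cdot g(R)]=\sum_{j=0}^{L-1}\mathbb E\langle\mathrm E_{F_{j+1}}W_j,R\rangle. \tag{14}$$
As $\mathrm E_{F_j}W_j=0$, the $j$-th term equals
$$\mathbb E\big\langle W_j(R),\bar R(F_{j+1})-\bar R(F_j)\big\rangle.$$
By Taylor's formula, the difference in this expression is $D\bar R(F_j)Y_{j+1}+O(\kappa^2)$. Given $R$ and the data up to $t_j$, its mean is a function of $(R,F_j)$ of size at most $C\kappa^2$. The $j$-th term is thus at most $C\kappa^2\|u_j\|_2$ in absolute value. By Lemma 2, the terms with $j<L_0$ contribute at most $C\kappa^4L_0^{1-\gamma}$.

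Suppose that $L>L_0$. The sum $\sum_{j\ge L_0}\mathrm E_{F_{j+1}}W_j$ is linear in $W_{L_0}$, with coefficients determined by $F_{L_0},\dots,F_L$. By the conditional independence in Step 1, we may replace $W_{L_0}$ by $\bar W_{L_0}$ in this part of (14). By (8), its absolute value is then at most $\sqrt3\|u_{L_0}\|_2$. In this case $\kappa^2L_0\ge1/2$, so in all cases
$$|J^0|\le C\kappa^4L_0^{1-\gamma}. \tag{15}$$

It remains to bound the Fisher information. By symmetry, $\bar R(\kappa I)$ is a multiple of $I$. That multiple vanishes at $\kappa=0$ and has a positive derivative on $[0,1]$. Hence $\mathbb E[Y_j|R]=\beta R$ with $c\kappa^2\le\beta\le C\kappa^2$.

Next, the joint density of $R$ and the first $r$ readings, relative to independent uniform rotations, is bounded below. With (1), this gives $\mathbb E|g(R)|^2\ge c\kappa^2$.

Extend $g$ linearly to all matrices and put $\zeta=\sum_{j=1}^{L_0}g(Y_j)$. Conditioning on $(R,Y_0)$,
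$$\mathbb E[\zeta\cdot s_*]=L_0\beta\,\mathbb E|g(R)|^2\ge cL_0\kappa^4,$$
$$\mathbb E|\zeta|^2\le C\kappa^2(L_0\kappa^2+L_0^2\kappa^4)\le CL_0\kappa^4.$$
Cauchy–Schwarz yields $J_*^0\ge cL_0\kappa^4$. Together with (15) and (9), this proves (11). The last assertion follows from (7). ∎

### B. Sensors of Increasing Accuracy

We do not claim that the exponent in Theorem 3 is optimal. For the following sessions, however, the best performance of three features can be found exactly.

**Theorem 4.** *Let $M\ge1$ and $L=M+1$. At $t_j$, read nine attitude sensors of concentration $\varepsilon^{L-j}$. For every rule with $k\le8$ features that is continuous almost everywhere, and every $t>0$,*
$$\liminf_{\varepsilon\to0}\ \lim_{h_0\to\infty}m(t/J_*)\ \ge\ \frac1{1+(k/9)^Mt}. \tag{16}$$
*For MFGB, the limit exists and equals $1/(1+3^{-M}t)$. For the full rule, $m(t/J_*)=1/(1+t)$.*

*Proof.* Put $X_j=\varepsilon^{j-L}Y_j$ and
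$$G_j=\varepsilon^{j-L}F_j=X_j+\varepsilon X_{j-1}+\dots+\varepsilon^jX_0.$$
As $\varepsilon\to0$, the law of $(X_0,\dots,X_M,Y_L)$ converges in total variation to a product law, in which each $X_j$ is a sum of nine uniform rotations. These sums have densities by Remark 1, and the linear map $(X_j)\mapsto(G_j)$ tends to the identity. Hence $(G_0,\dots,G_M,Y_L)$ converges in total variation to the same product law. All normalized quantities below are uniformly bounded, so we may compute under that law with error $o(1)$.

Let $(\cdot,\cdot)$ be the inner product of $L^2(dR)$. Let $\pi_j$ be the corresponding projection onto the functions in $\mathcal V(F_j)$ with zero integral. For $j\le M$ we have $F_j=O(\varepsilon)$, so $\Pi_j=\pi_j+O(\varepsilon)$ on $\mathcal H$. Put $f=g_{G_0}$ and $\phi=\pi_M\cdots\pi_0f$. From (10),
$$\varepsilon^{-L}s=\mathrm E_{Y_L}\phi+O(\varepsilon),\qquad \varepsilon^{-L}s_*=\mathrm E_{Y_L}f+O(\varepsilon).$$

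The form $(\phi,\psi)\mapsto\mathbb E[\mathrm E_{Y_L}\phi\,\mathrm E_{Y_L}\psi]$ is positive semidefinite and translation invariant, and it is nonzero on $\mathcal L$. Writing $P$ for the projection onto $\mathcal L$, we obtain
$$\frac{J^0}{J_*^0}=\frac{\mathbb E(\phi,f)}{\mathbb E(f,f)}+o(1),\qquad \frac{K^0}{J_*^0}\ge\frac{\mathbb E(\phi,P\phi)}{\mathbb E(f,f)}+o(1). \tag{17}$$
Both ratios on the left are bounded. The second relation is an equality when the features are linear.

For $1\le j\le M$, the operator $\mathbb E\pi_j$ acts on $\mathcal L$ as the scalar $\alpha_j=\mathbb E\,\mathrm{tr}(P\pi_jP)/9$. Let $\alpha_0=\mathbb E(\pi_0f,f)/\mathbb E(f,f)$. By independence,
$$\mathbb E(\phi,f)=\alpha_0\alpha_1\cdots\alpha_M\,\mathbb E(f,f).$$

The positive semidefinite operator $\mathbb E[\pi_jP\pi_j]$ also commutes with translations. Since $P\pi_jP$ has rank at most $k$, its scalar on $\mathcal L$ is
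$$\frac19\,\mathbb E\,\mathrm{tr}\big((P\pi_jP)^2\big)\ge\frac1{9k}\,\mathbb E\big(\mathrm{tr}\,P\pi_jP\big)^2\ge\frac9k\alpha_j^2.$$
Thus $\mathbb E[\pi_jP\pi_j]\succeq(9/k)\alpha_j^2P$. Apply this for $j=M,\dots,1$, and then apply Cauchy–Schwarz to $\mathbb E(P\pi_0f,f)$. The result is
$$\mathbb E(\phi,P\phi)\ge(9/k)^M(\alpha_0\alpha_1\cdots\alpha_M)^2\,\mathbb E(f,f).$$

By (17), every limit point $(\bar J,\bar K)$ of $(J^0,K^0)/J_*^0$ satisfies $\bar J^2\le(k/9)^M\bar K$. The value $m(t/J_*)$ depends continuously on $(J,K)/J_*$ through (6). Hence (9) and (7) prove (16).

For MFGB, $\pi_0f=f$, and each $\pi_j$ is a projection of rank three inside $\mathcal L$. So $\mathbb E\pi_j=\mathbb E[\pi_jP\pi_j]=P/3$, and $\bar J=\bar K=3^{-M}$. The claim for the full rule is Theorem 2. ∎

## V. Inconsistency of the MFG Filters

The preceding bounds show that $J$ can be small. We now show that it can be negative for the MFG filters, so that the data push the estimate away from the true bias.

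### A. A Session with Five Direction Measurements

Let $L=2$, and use the following sensors, where $\kappa>0$ is arbitrary.

| Time | Reference directions | Concentration |
|---|---|---|
| $t_0$ | $e_1$ and $e_2$ | $\varepsilon^2$ |
| $t_1$ | $(e_1-e_3)/\sqrt2$ and $e_2$ | $\varepsilon$ |
| $t_2$ | $a=(\pm1,0,3)^T/\sqrt{10}$ | $\kappa$ |

Take the plus sign for MFGB and the minus sign for MFGI. Almost surely $F_0$ and $F_1$ have rank at least two, so the session is regular.

**Theorem 5.** *For these sessions,*
$$\lim_{\varepsilon\to0}\ \lim_{h_0\to\infty}\frac J{J_*}=\begin{cases}-1/2&\text{for MFGB},\\-1/9&\text{for MFGI}.\end{cases}$$
*In particular, $J<0<J_*$ if $\varepsilon$ is small enough and $h_0$ is then large enough.*

*Proof.* Write $Y_0=\varepsilon^2X$, $Y_1=\varepsilon X'$ and $Y_2=\kappa az^T$. As $\varepsilon\to0$, the five readings become independent and uniform, and $\bar R(F_2)\to\lambda az^T$ with $\lambda=\coth\kappa-1/\kappa>0$.

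Identify a matrix $A$ with the function $\langle A,R\rangle$. By (1), $\Pi_0$ and $\Pi_1$ converge on $\mathcal L$ to $\pi_X$ and $\pi_{X'}$. Here $\pi_X$ is the Frobenius projection onto $X\,\mathfrak{so}(3)$ for MFGB, and onto $\mathfrak{so}(3)X$ for MFGI.

The law of $X'$ is right invariant. Averaging over a right rotation by (1) gives
$$\mathbb E\pi_{X'}A=TA,\qquad T=\frac13\,\mathbb E\sum_{l=1}^3B_lB_l^T,$$
where the $B_l$ are an orthonormal basis of the range of $\pi_{X'}$. Define
$$D=\sum_i\mathbb E\big[\pi_X(X\hat e_i)(X\hat e_i)^T\big],\qquad D_*=\sum_i\mathbb E\big[X\hat e_i(X\hat e_i)^T\big]=2(I-e_3e_3^T).$$
The term $d_0$ of $s$ is $O(\varepsilon^3)$ and is negligible. Averaging the remaining term over $z$ and $X'$ gives
$$\varepsilon^{-4}J^0\to\frac{\lambda^2}9a^TTDa,\qquad \varepsilon^{-4}J_*^0\to\frac{\lambda^2}9a^TD_*a=\frac{\lambda^2}9\cdot\frac15. \tag{18}$$

Each of $X$ and $X'$ has a decomposition $USV^T$ with $U,V\in\mathrm{SO}(3)$, $S=\mathrm{diag}(s_1,s_2,0)$ and $s_1^2+s_2^2=2$. For $X$ we have $Ue_3=\pm e_3$. For $X'$ we have $Ue_3=\pm b$, where $b=(e_1+e_3)/\sqrt2$, and $\mathbb E[X'X'^T]=I-bb^T$.

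*MFGB.* Normalizing the orthogonal matrices $US\hat e_lV^T$ gives
$$\sum_lB_lB_l^T=(I-bb^T)+\tfrac12X'X'^T,\qquad T=\tfrac12(I-bb^T).$$
Since $\pi_X$ fixes $X\hat e_i$, we have $D=D_*$. For the plus sign,
$$a^TTDa=\tfrac1{10}(1-2)=-\tfrac1{10}.$$

*MFGI.* Normalizing the orthogonal matrices $U\hat e_lSV^T$ gives
$$\sum_lB_lB_l^T=2bb^T+(I-bb^T)-\tfrac12X'X'^T,\qquad T=\tfrac16(I+3bb^T).$$
In the sum defining $D$, we may replace the basis $e_i$ by $Ve_i$. The inner product $\langle S\hat e_i,\hat e_lS\rangle$ vanishes unless $i=l=3$, and $\pi_S(S\hat e_3)=s_1s_2\hat e_3S$. Hence
$$D=\mathbb E[s_1^2s_2^2]\,(I-e_3e_3^T).$$
If $z_1,z_2$ are the first two readings, then $s_1^2s_2^2=1-(z_1\cdot z_2)^2$, which has mean $2/3$. For the minus sign,
$$a^TTDa=\tfrac16\cdot\tfrac23\cdot\tfrac1{10}(1-3)=-\tfrac1{45}.$$
The theorem follows from (18) and (9). ∎

### B. Repulsion from the True Bias

The next result holds for a fixed session and a fixed true bias. Its first part involves no limit in the prior.

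**Theorem 6.** *Suppose that a rule and a regular session have $J<0$. There is $\rho_0>0$ such that the following hold for every true bias with $|x|\le\rho_0$.*

1. *From any $\mu_0$ and any $\Sigma_0\succ0$, the pair $(\mu_n,\Sigma_n)$ almost surely lies outside*
$$\mathcal D=\{|\mu-x|\le\rho_0,\ \|\Sigma\|\le\rho_0\}$$
*infinitely often. In particular, it converges to $(x,0)$ with probability zero.*
2. *Let $\mu_0=x$ and $\Sigma_0=\delta^2I$. With probability tending to one as $\delta\to0$, there is an $n$ with $|\mu_n-x|>\rho_0$ and $\|\Sigma_n\|\le2\delta^2$.*

*Proof.* See Appendix B. ∎

Thus, on the sessions of Theorem 5, an MFG filter started at the exact bias drifts a fixed distance away from it while reporting an arbitrarily small covariance. On the same sessions, the full rule has the optimal limiting error by Theorem 2.

## VI. Conclusion

For a constant bias estimated over the sessions of Definition 2, nine is the least number of features with which an almost everywhere continuous rule attains the optimal limiting error on all sessions. No choice of eight or fewer keeps the loss bounded. On the sessions of Theorem 4, the body-frame MFG is already the best choice of three. On other sessions, both MFG filters are inconsistent, although their models and moments are exact.

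The examples use weak measurements and a long outage, so they do not conflict with the good behavior of MFG filters when the attitude is concentrated. The lower bounds concern features selected from $F$ and fitted by marginal-conditional moment matching. They do not cover filters that store past readings, or models that use all nine features with structured coefficients, as in [6]. The optimal exponent in Theorem 3, and the case of one uninterrupted run with white gyro noise, are not settled here.

## Appendix A: Expansion over One Session

*Proof of Lemma 1.* Let $\sigma=\|\Sigma\|$. Let $F^\mu$ be the parameter of the exact attitude posterior when the bias is known to be $\mu$. It is multiplied on the right by $e^{h\hat\mu}$ in a propagation step, and increased by $Y_j$ at a measurement.

We show by induction over the finitely many steps that the filter has:

- attitude parameter $F=F^\mu+O(\sigma)$;
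- bias mean $\mu+\Sigma y$;
- correlation function $\Sigma\tilde v$;
- bias covariance $\Sigma-\Sigma H\Sigma$.

Here $y$, $\tilde v$ and $H$ are bounded, and all three vanish initially. The parameter $F$ stays in a compact set, on which the $L^2(\mathcal M(F))$ norms on $\mathcal H$ are uniformly equivalent. All bounds below are therefore uniform in the data and in the subspace chosen by the rule.

*Measurement.* Bayes' rule changes $F$ to $F^+=F+Y_j$ and leaves the law of $x$ given $R$ unchanged. The attitude marginal is fitted exactly, so the fit preserves the posterior mean and covariance of $x$. Thus
$$y^+=y+\mathrm E_{F^+}\tilde v,\qquad \tilde v^+=\Pi_{F^+}\tilde v,\qquad H^+=H+\mathrm{Cov}_F\tilde v-\mathrm{Cov}_{F^+}\tilde v. \tag{19}$$

*Propagation.* Under the filter's own distribution, the bias is
$$\chi=\mu+\Sigma y+\Sigma\tilde v(R)+\xi,$$
where $\xi\sim\mathcal N(0,\Sigma_c)$ is independent of $R$ and $\Sigma_c=\Sigma(I+O(\sigma))$. Let $R'=Re^{h\hat\chi}$. By Taylor's formula, the mean of a smooth function $\phi(R')$ is $\mathrm E_F\phi(Re^{h\hat\mu})+O(\sigma)$.

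Taking $\phi$ linear and inverting $\bar R$ gives $F'=Fe^{h\hat\mu}+O(\sigma)$. Consequently, the means and covariances of bounded elements of $\mathcal H$ differ by $O(\sigma)$ between the law of $R'$ and $\mathcal M(F')$.

By Gaussian integration by parts, the mean of $\xi\phi(R')$ is $\Sigma_c\{h\mathrm E_F\nabla\phi+o(1)\}$. With (2), this gives
$$\mathrm{Cov}(\chi,\phi(R'))=\Sigma\big\{\mathrm{Cov}_{F'}(\tilde v+hg_F,\phi)+o(1)\big\}.$$
Regression on an orthonormal basis of the range of $\Pi_{F'}$ now yields
$$\tilde v'=\Pi_{F'}(\tilde v+hg_F)+o(1),\qquad y'=y+O(\sigma),\qquad H'=H+O(\sigma). \tag{20}$$
The last two corrections come from replacing the law of $R'$ by $\mathcal M(F')$ in the mean and covariance of $\tilde v'$. This completes the induction.

At the end of the session, set $\tilde s=y$ and $\tilde H=(I-H\Sigma)^{-1}H$. By regularity, (19) and (20), for almost all data as $\rho\to0$,
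$$\tilde s\to s,\qquad \tilde H\to\sum_j\big(\mathrm{Cov}_{F_j}v_j-\mathrm{Cov}_{F_{j+1}}v_j\big).$$
By the law of total covariance, the second limit has expectation $\sum_j\mathbb E[d_jd_j^T]=KI$. The likelihood ratio $\ell_x=d\mathbb P_x/d\mathbb P_0$ tends uniformly to one as $x\to0$. Dominated convergence gives the two assertions involving $K$.

For the mean, recall that $\mathrm E_F\tilde v=0$. Up to $O(\sigma)$, the increment of $y$ in (19) therefore equals
$$\mathrm E_{F^\mu+Y_j}\tilde v-\mathrm E_{F^\mu}\tilde v.$$
This is a martingale difference under $\mathbb P_\mu$, so $\mathbb E_\mu\tilde s=O(\sigma)$. Finally, uniformly in the data,
$$\ell_x-\ell_\mu=s_*^T(x-\mu)+O(\rho|x-\mu|).$$
Hence $\mathbb E_x\tilde s-\mathbb E_\mu\tilde s=J(x-\mu)+o(1)|x-\mu|$. ∎

## Appendix B: Escape from the True Bias

*Proof of Theorem 6.* Since $J^2\le KJ_*$, we have $K>0$. Fix a small $\eta>0$. Choose $\rho_0\le\eta$ so that Lemma 1 applies on $\mathcal D$ with all $o(1)$ terms at most $\eta$. The constants $c,C$ below depend only on the rule and the session.

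*Part 1.* Suppose that the filter eventually stays in $\mathcal D$. The strong law for bounded martingale differences gives $\limsup_n\|\Sigma_n^{-1}/n-KI\|\le\eta$. Then, for all large $n$,
$$(\mu_n,\Sigma_n)\in\mathcal D,\qquad \|nK\Sigma_n-I\|\le C\eta. \tag{21}$$
It suffices to show, for every large $n_0$, that the first time $\nu\ge n_0$ at which (21) fails is almost surely finite.

For $n_0\le n<\nu$, write $e=\mu_n-x$ and $\Delta=\mu_{n+1}-\mu_n$. Let $\mathbb E^n$ denote expectation at the true bias given the first $n$ sessions. Lemma 1 gives $|\Delta|\le C/n$ and
$$e\cdot\mathbb E^n\Delta\ge\frac{|J||e|^2}{2Kn}-\frac{C|e|}{n^2},\qquad \mathbb E^n[\Delta\Delta^T]=\frac{I+O(\eta)}{Kn^2}.$$

Put $U_n=|e|^2+1/(2Kn)$ and $z=U_{n+1}/U_n-1$. Since $U_n\ge c/n$ and $|e|/U_n\le C\sqrt n$, we have
$$z=\frac{2e\cdot\Delta}{U_n}+O(n^{-1})=O(n^{-1/2}).$$
The two moment estimates give
$$\mathbb E^nz\ge\frac1{U_n}\Big(\frac{|J||e|^2}{Kn}+\frac{3-\frac12-C\eta}{Kn^2}\Big),\qquad \frac12\mathbb E^nz^2\le\frac{2+C\eta}{Kn^2U_n}+Cn^{-3/2}.$$
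Expanding $\log(1+z)$, we obtain for small $\eta$ and large $n_0$
$$\mathbb E^n\log\frac{U_{n+1}}{U_n}\ge\frac1{U_n}\Big(\frac{|J||e|^2}{Kn}+\frac1{4Kn^2}\Big)-Cn^{-3/2}\ge\frac cn.$$

On $\{\nu>n_0\}$, the stopped process $\log U_{n\wedge\nu}$ is bounded above, and $\log U_{n_0}\ge-\log(2Kn_0)$. Summing the last inequality shows that $\sum_{n_0\le n<\nu}1/n$ has finite expectation. Therefore $\nu<\infty$ almost surely.

*Part 2.* Up to and including the first exit from $\mathcal D$,
$$\Sigma_n^{-1}\succeq(\delta^{-2}+nK/2)I+\Xi_n,$$
where $\Xi_n$ is a symmetric matrix martingale with bounded increments, stopped at the exit. Apply Azuma's inequality to its entries. The probability that $\|\Xi_n\|>(\delta^{-2}+nK)/2$ for some $n$ is at most
$$C\sum_{n\ge1}e^{-c(\delta^{-2}+n)^2/n}\le Ce^{-c/\delta^2}.$$
Outside this event, $\|\Sigma_n\|\le2\delta^2$ up to and including the exit. The exit occurs by Part 1. When $2\delta^2\le\rho_0$, it must occur through $|\mu_n-x|>\rho_0$. ∎
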